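# Three Dimensions and No More: The Support Size of Approximate Discrete Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact type-2 Wasserstein barycenter of $k$ measures with $n$ atoms each can need about $nk$ atoms. We ask in which dimensions a $(1+\alpha)$-approximate barycenter needs only $O(n/\alpha)$ atoms, however large $k$ is. The answer is $d\le 3$. In these dimensions the worst-case number of atoms is $\Theta(n/\alpha)$, and a randomized merging algorithm attains it. In every dimension $d\ge4$ the dependence on $1/\alpha$ is polynomially superlinear, with exponent $2-\Theta(1/d)$. We also determine the worst-case size of the smallest candidate support, in the sense of Wang and Xie, in every fixed dimension: it is $\Theta(n\alpha^{-\max\{1,d/2\}})$. No assumption is made on the masses, the weights, or the spread of the input atoms.

## 1 Introduction

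A Wasserstein barycenter summarizes several probability measures by one measure that is cheap to transport to all of them. Let $\mathbb P_1,\dots,\mathbb P_k$ have supports $\Xi_i\subset\mathbb R^d$ with $|\Xi_i|\le n$, and let $\lambda_1,\dots,\lambda_k>0$ sum to one. Write

$$
F(\mathbb Q)=\sum_{i\in[k]}\lambda_iW_2^2(\mathbb Q,\mathbb P_i),\qquad v^*=\inf_{\mathbb Q}F(\mathbb Q),\qquad v_m^*=\inf_{|\operatorname{supp}\mathbb Q|\le m}F(\mathbb Q).
$$

Wang and Xie (2025) approximate $v^*$ by restricting $\mathbb Q$ to a finite set. We call $S$ an *$\alpha$-candidate support* if it meets their tuplewise condition, which can be written as

$$
\operatorname{dist}(u,S)^2\le\alpha\sum_{i}\lambda_i|x_i-u|^2\quad\text{whenever } x_i\in\Xi_i\text{ for all } i\text{ and } u=\sum_i\lambda_ix_i. \tag{1}
$$

Their Theorem 1 then gives $v^*_{|S|}\le(1+\alpha)v^*$. Their sampling theorem also implies that $n^{\lceil1/\alpha\rceil}$ atoms suffice for this accuracy, regardless of $k$.

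This suggests comparing the two values $v_m^*$ and $v^*$, which they approximate separately. Let $\mathsf A_d(n,\alpha)$ be the least $m$ such that $v_m^*\le(1+\alpha)v^*$ for every $k$ and every instance in $\mathbb R^d$. Let $\mathsf S_d(n,\alpha)$ be the least size for which an $\alpha$-candidate support always exists.

On the line, averaging the quantile functions of $\lceil1/\alpha\rceil$ sampled inputs gives $\mathsf A_1(n,\alpha)=O(n/\alpha)$. That argument needs the Hilbert structure of one-dimensional transport. *In which dimensions does its conclusion survive?*

### 1.1 Literature review

Barycenters in Wasserstein space go back to Agueh and Carlier (2011). Anderes, Borgwardt and Miller (2016) showed that some exact barycenter has at most $nk-k+1$ atoms. In fixed dimension, one can be computed in polynomial time (Altschuler and Boix-Adserà, 2021; Wärnsäter, Ringh and Karlsson, 2026). Borgwardt (2022) obtained factor 2 on the union of the input supports. Wang and Xie (2025) obtained factor $1+\alpha$ on a deterministic support of size $O((nk)^{\lceil1/\alpha\rceil})$. Candidate supports are close relatives of the approximate centroid sets of Matoušek (2000), whose size in fixed dimension is linear in the total number of points, here $nk$.

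Other bounds independent of $k$ follow by applying a coreset for capacitated clustering to an exact barycenter (Braverman et al., 2022; Fiedler and Gritzmann, 2022). For example, Huang, Li, Lu and Wu (2023) give $\tilde O(n^2\alpha^{-6})$ atoms in this way. More recent constructions appear in Prabhu et al. (2026) and in arXiv:2612.07399, the latter based on sampling balanced pairs. We know of no coreset theorem that yields a size linear in both $n$ and $1/\alpha$. Our upper bound uses a property that a general data set lacks: each atom of a barycenter is the mean of its destinations.

Several ingredients are classical. Random halving along a matching comes from discrepancy theory (Matoušek, Welzl and Wernisch, 1993), and the exponent $3/2$ in Lemma 3 has a counterpart in zonotope approximation (Matoušek, 1996). We use the parametrization of monotone maps by Minty (1962) and the covering of convex surfaces by Dudley (1974). One count in Lemma 1 is a form of the well-separated pair bound of Callahan and Kosaraju (1995). Lemma 7 follows the Fourier approach to discrepancy (Beck and Chen, 1987).

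### 1.2 Summary of contributions

Throughout, $n\ge2$ and $\alpha\in(0,1]$.

(i) For $d\le3$, we prove $\mathsf A_d(n,\alpha)=\Theta(n/\alpha)$. The upper bound is algorithmic (Theorems 2 and 3).

(ii) For $d\ge4$ and $n\ge\alpha^{-2}$, we prove (Theorems 2 and 4)

$$
c\,n\,\alpha^{-\frac{2d(3d-1)}{3d^2+10d-5}}\ \le\ \mathsf A_d(n,\alpha)\ \le\ C\,n\,\alpha^{-\frac{2(d-1)}{d+1}}.
$$

The lower exponent is $88/83$ for $d=4$ and exceeds 1 for all $d\ge4$. Hence $O(n/\alpha)$ atoms always suffice **if and only if $d\le3$**. We do not determine the exact exponent for $d\ge4$.

(iii) For every $d$, we prove $\mathsf S_d(n,\alpha)=\Theta(n\alpha^{-\max\{1,d/2\}})$ (Theorem 1). Candidate supports therefore lose the linear bound one dimension earlier than barycenters do.

Section 2 treats candidate supports, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 lists open questions.

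**Notation.** We write $|\cdot|$ for the Euclidean norm and for cardinality. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d$ unless stated otherwise. Dyadic cubes are half-open. We set

$$
s=\max\{2,d-1\},\qquad \omega=\sum_{i\in[k]}\lambda_i\sum_{x\in\Xi_i}\delta_x .
$$

The measure $\omega$ has total mass at most $n$.

## 2 Preliminary results and candidate supports

The input atoms may occupy arbitrarily many length scales. We first bound the total contribution of all scales in terms of $n$ alone.

### 2.1 Counting scales

Fix a nonempty set $A\subset\mathbb R^d$ with $|A|\le2n$. For $u\notin A$, let $\ell_u=\operatorname{dist}(u,A)$. The *cell* of $u$ is the dyadic cube that contains $u$ and has side in $(\ell_u/2,\ell_u]$.

**Lemma 1.** *Let $U$ be a finite set of points outside $A$ with distinct cells. Suppose that each $u\in U$ has a radius $R_u\ge\ell_u/2$ and a random point $X_u$, whose law is at most $\omega$, such that*

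$$
\mathbb E|X_u-u|^2\le R_u^2,\qquad|\mathbb EX_u-u|\le\ell_u/8 .
$$

*Then $\sum_{u\in U}(\ell_u/R_u)^2\le Cn$.*

*Proof.* Let $a_u\in A$ be nearest to $u$, and put $\Lambda_u=144R_u^2/\ell_u$. We have $\mathbb E|X_u-a_u|\ge7\ell_u/8$ and $\mathbb E|X_u-a_u|^2\le9R_u^2$. Distances below $\ell_u/2$ contribute at most $\ell_u/2$ to the first moment, and distances above $\Lambda_u/2$ contribute at most $\ell_u/8$. Thus

$$
\int_{\ell_u/2\le|x-a_u|\le\Lambda_u/2}|x-a_u|\,d\omega(x)\ge\ell_u/4. \tag{2}
$$

Let $D_u$ be the minimum of $\Lambda_u$ and all distances $|b-a_u|\ge\ell_u/4$ with $b\in A$. Then $D_u\ge\ell_u/4$ and $(\ell_u/R_u)^2\le144\ell_u/D_u$. Assign $u$ to the dyadic cube $\square\ni a_u$ whose side $\rho$ satisfies $\rho\le D_u<2\rho$.

Consider the points assigned to $\square$ whose cells have side $2^j$. Any two of their anchors $a_u$ are either less than $2^{j-1}$ apart or at least $\rho$ apart. The anchors therefore lie in $O(1)$ balls of radius $2^{j-1}$. As the cells are distinct, there are $O(1)$ such points. Summing over $j$ gives

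$$
\sum_{u\text{ assigned to }\square}(\ell_u/R_u)^2\le C\ell_w/\rho,
$$

where $w$ is an assigned point with the largest $\ell_w$. We sum $\ell_w/\rho$ over the cubes in two cases.

*Case 1: $D_w<\Lambda_w$.* Since $\ell_w/\rho\le8$, it suffices to count these cubes. Each contains some $a\in A$ with $\rho\le|a-b|<2\rho$ for some $b\in A$. Order $A$ by farthest-first traversal, and let $r(p)$ be the distance from $p$ to its predecessors, with $r=\infty$ for the first point. Every point of $A$ is at distance less than $\rho/4$ from $\{p:r(p)\ge\rho/4\}$. So $a$ and $b$ have distinct representatives in this set. The later representative $p$ satisfies $\rho/4\le r(p)\le3\rho$ and $\operatorname{dist}(p,\square)\le3\rho$. Each $p$ does so for $O(1)$ cubes, so there are $O(n)$ cubes in this case.

*Case 2: $D_w=\Lambda_w$.* Put $g(x)=\operatorname{dist}(x,A)$. No point of $A$ has distance in $[\ell_w/4,\Lambda_w)$ from $a_w$. Hence $|x-a_w|/2\le g(x)\le|x-a_w|\le\rho$ on the domain of (2), and

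$$
\frac{\ell_w}{\rho}\le8\int\frac{g(x)}\rho\,\mathbb I_{\{g(x)\le\rho,\ \operatorname{dist}(x,\square)\le\rho\}}\,d\omega(x).
$$

For fixed $x$, the sum of the integrand over all dyadic cubes is $O(1)$. The total in this case is therefore $O(n)$. ∎

### 2.2 The smallest candidate support

**Theorem 1.** *For every $d$, $\mathsf S_d(n,\alpha)=\Theta(n\alpha^{-\max\{1,d/2\}})$.*

*Proof.* For each tuple centroid $u$, choose a tuple of least variance among those with centroid $u$. Let $X_u$ equal its $i$th point with probability $\lambda_i$, and put $R_u=2(\mathbb E|X_u-u|^2)^{1/2}$. Condition (1) asks that $\operatorname{dist}(u,S)\le\sqrt\alpha R_u/2$.

By Markov's inequality, the closed ball of radius $R_u$ about $u$ has $\omega$-mass at least $3/4$. Select disjoint balls greedily in order of increasing radius, and let $A$ be their centers. Then $|A|\le4n/3$, and $\operatorname{dist}(u,A)\le2R_u$ for all $u$.

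The set $A$ serves every centroid within distance $\sqrt\alpha R_u/2$ of it. Group the other centroids by their cells, and take $u$ with the least $R_u$ in each group. A net of radius $\sqrt\alpha R_u/2$ for the cell serves the whole group. Its size is at most

$$
C\Big(\frac{\ell_u}{\sqrt\alpha R_u}\Big)^{\max\{2,d\}}\le C\alpha^{-\max\{1,d/2\}}\Big(\frac{\ell_u}{R_u}\Big)^2 .
$$

Lemma 1 now gives the upper bound.

For the lower bound, $\mathsf S_d\ge\mathsf A_d\ge cn/\alpha$ by Theorem 3 below. It remains to prove $\mathsf S_d\ge cn\alpha^{-d/2}$ for small $\alpha$. Let $p$ be the largest integer with $1/(dp)>2\sqrt\alpha$. For each $l\in[d]$, take $p$ inputs with support $\{3je_1,\ 3je_1+e_l:1\le j\le n/2\}$, all equally weighted. Every point of $3je_1+\frac1{dp}\{0,\dots,p\}^d$ is the centroid of a tuple with variance at most 1. No point of $S$ can serve two of them. ∎

## 3 An approximation algorithm with few atoms

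We repeatedly pair atoms and move mass within each pair in a random direction. We first bound the cost of this step and then show that many cheap pairs exist.

### 3.1 The cost of merging

A *system* consists of a finite set $Z\subset\mathbb R^d$ and maps $f_i:Z\to\mathbb R$ and $x_i:Z\to\mathbb R^d$, $i\in[k]$, such that

$$
\beta_i(u,v):=f_i(v)-f_i(u)-\langle x_i(u),v-u\rangle\ge0\qquad(u,v\in Z).
$$

Define

$$
\kappa_i(u,v)=\beta_i(u,v)+\beta_i(v,u)=\langle u-v,x_i(u)-x_i(v)\rangle,\qquad K(u,v)=\Big(\sum_i\lambda_i\kappa_i(u,v)^2\Big)^{1/2}.
$$

The *width* of a subset of $Z$ is the maximum of $K$ over its pairs. Translating or dilating the points, or the vectors $x_i(u)$, gives another system after adjusting $f_i$. Widths are multiplied by the dilation factors.

Every measure $\mathbb Q=\sum_{u\in Z}q_u\delta_u$ with positive masses induces a system. Fix an optimal plan from $\mathbb Q$ to each $\mathbb P_i$. Let $\pi_{i,u}$ be its conditional law given $u$, and let $x_i(u)$ be the mean of $\pi_{i,u}$. LP duality gives functions $f_i,\psi_i$ whose slack $f_i(u)+\psi_i(x)-\langle u,x\rangle$ is nonnegative and vanishes on the support of the plan. Then $\beta_i(u,v)$ is the average slack of $(v,x)$ under $x\sim\pi_{i,u}$, so it is nonnegative. We let $X_u$ have law $\sum_i\lambda_i\pi_{i,u}$, which is at most $\omega$.

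**Lemma 2.** *Let $(u_j,v_j)$, $j\in[J]$, be disjoint pairs of atoms of $\mathbb Q$, and let $\mu_j=\min\{q_{u_j},q_{v_j}\}$. For uniform $\sigma\in\{\pm1\}^J$, put $\mathbb Q_\sigma=\mathbb Q+\sum_j\sigma_j\mu_j(\delta_{u_j}-\delta_{v_j})$. Then, for an absolute constant $C_0$,*

$$
\mathbb EF(\mathbb Q_\sigma)\le F(\mathbb Q)+\Gamma,\qquad\Gamma:=C_0\sqrt n\Big(\sum_j\mu_j^2K(u_j,v_j)^2\Big)^{1/2}.
$$

*Proof.* Fix $i$. Put $a_j=\mu_j\kappa_i(u_j,v_j)$ and $b_j=\mu_j(\pi_{i,u_j}-\pi_{i,v_j})\in\mathbb R^{\Xi_i}$. Transport each atom $u$ of $\mathbb Q_\sigma$ according to $\pi_{i,u}$, except that a fraction $\theta_j\in[0,1]$ of the mass moved in pair $j$ keeps its old destinations. The second marginal is $\mathbb P_i$ provided that

$$
\sum_j(1-\theta_j)\sigma_jb_j=0 .
$$

This constraint is feasible, since we may take every $\theta_j=1$. The total slack is at most $\sum_j\theta_ja_j$, so

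$$
W_2^2(\mathbb Q_\sigma,\mathbb P_i)\le W_2^2(\mathbb Q,\mathbb P_i)+\int\big(|u|^2-2f_i(u)\big)\,d(\mathbb Q_\sigma-\mathbb Q)+2\min_\theta\sum_j\theta_ja_j .
$$

The integral has mean zero. By LP duality, the minimum equals $\sup_y\sum_j\min\{a_j,\sigma_j\langle y,b_j\rangle\}$. Set $\operatorname{sgn}0=-1$. For $a\ge0$, $z\in\mathbb R$ and a sign $\sigma_j$,

$$
\min\{a,\sigma_j z\}\le\frac{\sigma_j a}2\int_{-1}^1\operatorname{sgn}(z-\tau a)\,d\tau .
$$

The minimum is therefore at most $\sup_{y,\tau}\sum_j\sigma_ja_j\operatorname{sgn}(\langle y,b_j\rangle-\tau a_j)$.

These sign patterns have VC dimension at most $n+1$. Any class $\mathcal H\subset\{\pm1\}^J$ of VC dimension at most $\nu$ satisfies $\mathbb E\max_{h\in\mathcal H}\sum_j\sigma_ja_jh_j\le C\sqrt\nu\,|a|$ with an absolute constant. This is Dudley's inequality combined with the VC covering bound for the probability weights $a_j^2/|a|^2$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18). Averaging over $i$ and applying Jensen's inequality finishes the proof. ∎

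### 3.2 Existence of cheap pairs

Call a system *normalized* if $|u|\le1$ and $\sum_i\lambda_i|x_i(u)|^2\le1$ for all $u\in Z$. In a normalized system $K(u,v)\le2|u-v|$, so $Z$ splits into $O(\epsilon^{-d})$ parts of width at most $\epsilon$. In dimension three we need to improve this to $O(\epsilon^{-2})$. We begin with the points well inside the convex hull.

**Lemma 3.** *For each $t\in(0,1)$ there is $C_t\ge1$, depending only on $t$ and $d$, with the following property. Let $h\in(0,1]$, and let a normalized system lie within distance $h^2$ of a $j$-dimensional linear subspace $E$. Then $Z$ splits into at most $C_th^{-j}$ parts of width at most $C_th^{3/2}$, and a remainder. The projection of the remainder onto $E$ lies within distance $t$ of the boundary, taken in $E$, of a compact convex subset of the unit ball.*

*Proof.* A prime denotes projection onto $E$, and $C_t$ may increase from line to line. Choose $Y\subset Z$ with $|Y|\le(3/t)^j$ such that $Y'$ is a $t$-net of $Z'$. Call $u$ *deep* if $\operatorname{conv}Y'$ contains the closed ball in $E$ of radius $t$ about $u'$. For any other $u$, this ball meets both $\operatorname{conv}Y'$ and its complement. Those points form the remainder.

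Put $g_i=\max_{y\in Y}|x_i(y)|$, so that $\sum_i\lambda_ig_i^2\le|Y|$. For $y\in Y$, the inequality $\kappa_i(u,y)\ge0$ gives $\langle x_i(u),y-u\rangle\le2g_i$. For deep $u$, it follows that

$$
t\,|x_i(u)'|\le\max_{y\in Y}\langle x_i(u)',y'-u'\rangle\le2g_i+2h^2|x_i(u)|. \tag{3}
$$

Let $\xi(u)=\sum_i\lambda_ig_ix_i(u)$, so that $|\xi(u)|\le|Y|^{1/2}$. Partition the deep points into $C_th^{-j}$ parts, on each of which $u'+\xi(u)'$ varies by at most $h$. For $u,v$ in one part,

$$
|u'-v'|^2+2\sum_i\lambda_ig_i\kappa_i(u,v)=|u'-v'|^2+2\langle u-v,\xi(u)-\xi(v)\rangle\le h^2+8h^2|Y|^{1/2}.
$$

Both terms on the left are nonnegative, so each is at most $C_th^2$. Together with (3), this gives

$$
\kappa_i(u,v)\le C_thg_i+C_th^2\big(|x_i(u)|+|x_i(v)|\big).
$$

Multiply by $\lambda_i\kappa_i(u,v)$ and sum over $i$. We obtain $K(u,v)^2\le C_th^3+C_th^2K(u,v)$, and hence $K(u,v)\le C_th^{3/2}$. ∎

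**Lemma 4.** *For $\epsilon\in(0,1]$, every normalized system splits into at most $C\epsilon^{-s}$ parts of width at most $\epsilon$.*

*Proof.* By embedding in $\mathbb R^3$ if necessary, assume $d\ge3$. Then $s=d-1\ge2d/3$. Let $\mathcal N(\epsilon)$ be the worst-case number of parts.

*Step 1: a subset of width at most $\delta$ splits into $\mathcal N(\epsilon/(3d\delta))$ parts of width at most $\epsilon$.* Fix a point $u_0$ of the subset. Choose points $v_1,\dots,v_j$ of it that span, with $u_0$, a simplex of maximal volume in its affine hull. Every point of the subset is then $u=u_0+\sum_ly_l(u)(v_l-u_0)$ with $|y_l(u)|\le1$. Moreover,

$$
z_{il}(u):=\langle x_i(u)-x_i(u_0),v_l-u_0\rangle=\beta_i(u,u_0)+\beta_i(u_0,v_l)-\beta_i(u,v_l),
$$

so $\sum_i\lambda_iz_{il}(u)^2\le9\delta^2$. The points $y(u)/\sqrt d$ and vectors $z_i(u)/(3\sqrt d\,\delta)$ form a normalized system in which each $\beta_i$ is divided by $3d\delta$.

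*Step 2: covering a convex boundary.* Let $P$ be a compact convex subset of the unit ball of $\mathbb R^j$, and let $\rho\in(0,1]$. We claim that $\partial P$ is covered by $O(\rho^{-(j-1)})$ sets, each within distance $\rho$ of a point and within distance $\rho^2$ of a hyperplane through that point.

Every $b\in\partial P$ is the metric projection onto $P$ of some $y$ with $|y|=2$. Take $y_0$ in a $\rho$-net of this sphere with $|y-y_0|\le\rho$, and let $b_0$ be its projection. Put $\nu=y-b$ and $\nu_0=y_0-b_0$. The projection and its residual are both 1-Lipschitz. Hence $|b-b_0|\le\rho$ and

$$
0\le\langle\nu_0,b_0-b\rangle\le\langle\nu_0-\nu,b_0-b\rangle\le\rho^2 .
$$

Since $|\nu_0|\ge1$, the claim follows.

*Step 3: nearly flat systems.* Let $\eta>0$. Consider a normalized system within distance $h^2\le t$ of a linear hyperplane, and apply Lemma 3 with $j=d-1$. By Step 2 with $\rho=t$, the remainder splits into $O(t^{-(d-2)})$ parts of width at most $12t$. The $s$th powers of all the width bounds sum to at most

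$$
Ct+C_t^{s+1}h^{s/2}.
$$

Choose $t$, and then $h$, to make this at most $\eta$. With $\tau=h^2$, we obtain a finite list $(\delta_l)$ such that $\sum_l\delta_l^s\le\eta$ and every normalized system within distance $\tau$ of a linear hyperplane splits into parts of widths at most $\delta_l$. Both $\tau$ and the list depend only on $d$ and $\eta$.

*Step 4: recursion.* Apply Lemma 3 to an arbitrary normalized system, now with $j=d$, $t=\tau^2$ and $h=(\epsilon/C_t)^{2/3}$. This produces $O_\eta(\epsilon^{-2d/3})$ parts of width at most $\epsilon$.

By Step 2 with $\rho=\tau$, the remainder splits into $O(\tau^{-s})$ sets. Each lies within $2\tau$ of a point and within $2\tau^2$ of a hyperplane through it. Translate each set, dilate it by $1/(2\tau)$, and apply Step 3. It splits into parts whose original widths are at most $2\tau\delta_l$. Over the whole remainder, the $s$th powers of these bounds sum to $O(\eta)$.

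Fix $\eta$ small enough in terms of $d$ and apply Step 1 to these parts. We get a fixed finite list of positive numbers $\rho_l$ such that

$$
\mathcal N(\epsilon)\le C\epsilon^{-s}+\sum_l\mathcal N(\epsilon/\rho_l),\qquad\sum_l\rho_l^s\le\tfrac12 .
$$

For $\epsilon\ge\min_l\rho_l$, the trivial estimate gives $\mathcal N(\epsilon)=O(1)$. For smaller $\epsilon$, every $\epsilon/\rho_l$ lies in $[2^{1/s}\epsilon,1]$. Induction over scales gives $\mathcal N(\epsilon)=O(\epsilon^{-s})$. ∎

Lemma 1 now lets us remove the normalization at the cost of a factor $n$.

**Lemma 5.** *Let $\epsilon\in(0,1]$, and let $U$ be a set of atoms of $\mathbb Q$ with radii $R_u>0$. Suppose that, for all $u\in U$ and $v\in U\setminus\{u\}$,*

$$
\mathbb E|X_u-u|^2\le R_u^2,\qquad|\mathbb EX_u-u|\le\epsilon R_u/80,\qquad K(u,v)>\epsilon\max\{R_u,R_v\}^2 .
$$

*Then $|U|\le C_1n\epsilon^{-s}$, where $C_1\ge1$ depends only on $d$.*

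*Proof.* If $i$ is drawn from $\lambda$, then $\operatorname{dist}(u,\Xi_i)\le2R_u$ with probability at least $3/4$. So for some choice $A=\Xi_i$, at least three quarters of $U$ satisfy $\ell_u:=\operatorname{dist}(u,A)\le2R_u$. Keep only these points.

We have $K(u,v)\le|u-v|(|u-v|+R_u+R_v)$. Two points that both satisfy $\ell_u<\epsilon R_u/10$ therefore cannot share a nearest point of $A$. Discard all such points, of which there are at most $n$.

Group the remaining points by their cells. Within a group whose cell has side $\ell$, consider a nonempty class of points with $R\le R_u<2R$. Then $\epsilon R/20\le\ell\le4R$. Fix $u_0$ in the class. For a large $C$, the points $(u-u_0)/(\sqrt d\,\ell)$ and vectors $(x_i(u)-u_0)/(CR)$ form a normalized system. In it, distinct points have $K>\epsilon R/(C\sqrt d\,\ell)$, and this threshold is at most 1. By Lemma 4, the class has $O((\ell/(\epsilon R))^s)$ points.

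Let $w$ have the least radius in the group. Summing over $R=2^jR_w$, $j\ge0$, bounds the size of the group by

$$
C\epsilon^{-s}(\ell_w/R_w)^s\le C\epsilon^{-s}(\ell_w/R_w)^2 .
$$

The representatives $w$ satisfy the hypotheses of Lemma 1, which completes the proof. ∎

### 3.3 Randomized pairwise merging

**Algorithm 1** (Pairwise merging).

*Input:* the instance, a finitely supported measure $\mathbb Q=\mathbb Q_0$, and a target size $m$.

1. Minimize $F$ over measures on $\operatorname{supp}\mathbb Q$ by linear programming, and delete atoms of mass zero. Let $M$ be the number of atoms left. If $M\le m$, return $\mathbb Q$.
2. If $\sum_uq_u|\mathbb EX_u-u|^2>F(\mathbb Q)/(6400M)$, move every atom $u$ to $\mathbb EX_u$ and go to Step 1.
3. Choose $J=\lceil M/8\rceil$ disjoint pairs greedily, each time minimizing $\min\{q_u,q_v\}K(u,v)$.
4. Draw $\sigma$ until $\mathbb Q_\sigma$ has at most $M-J/2$ atoms and $F(\mathbb Q_\sigma)\le F(\mathbb Q)+4\Gamma$. Replace $\mathbb Q$ by $\mathbb Q_\sigma$ and go to Step 1.

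**Theorem 2.** *Let $m\ge4C_1n$, and let $\mathbb Q_0$ have $M_0$ atoms and satisfy $F(\mathbb Q_0)\le2v^*$. Algorithm 1 uses an expected $O(M_0)$ fixed-support LP solves and evaluations of $F$. It returns a measure $\mathbb Q$ with at most $m$ atoms such that*

$$
F(\mathbb Q)\le\Big(1+C(n/m)^{\frac12+\frac1s}\Big)F(\mathbb Q_0).
$$

*In particular, $\mathsf A_d(n,\alpha)=O(n/\alpha)$ for $d\le3$, and $\mathsf A_d(n,\alpha)=O(n\alpha^{-2(d-1)/(d+1)})$ for $d\ge4$.*

*Proof.* If $v^*=0$, then $\mathbb Q_0=\mathbb P_1$ and there is nothing to prove. Otherwise, consider an execution of Step 3. Define $\epsilon$ by $C_1n\epsilon^{-s}=M/4$, so that $M^{-1/2}\le\epsilon\le1$. Put $R_u^2=4F(\mathbb Q)/(Mq_u)$.

Since $\sum_uq_u\mathbb E|X_u-u|^2=F(\mathbb Q)$, at most $M/4$ atoms violate the first hypothesis of Lemma 5. Since the test in Step 2 failed, at most $M/4$ violate the second. Before each greedy choice, fewer than $M/4$ atoms have been paired. So more than $M/4$ unpaired atoms satisfy both hypotheses, and by Lemma 5 two of them violate the third. Every chosen pair therefore has $\mu_jK(u_j,v_j)\le4\epsilon F(\mathbb Q)/M$. Consequently,

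$$
\Gamma\le C\epsilon\sqrt{n/M}\,F(\mathbb Q)\le C(n/M)^{\frac12+\frac1s}F(\mathbb Q).
$$

Each pair loses an atom under at least one of $\sigma$ and $-\sigma$. Thus the size test in Step 4 succeeds with probability at least $1/2$. Step 1 ensures that $F(\mathbb Q_\sigma)\ge F(\mathbb Q)$ for every $\sigma$. By Lemma 2 and Markov's inequality, the cost test fails with probability at most $1/4$. Step 4 therefore needs at most four draws in expectation.

Each execution of Step 4 multiplies $M$ by at most $15/16$, and no other step increases $M$ or $F$. The relative losses are dominated by a geometric series with sum $O((n/m)^{1/2+1/s})$. This proves the cost bound.

Moving the atoms in Step 2, with the plans kept fixed, lowers the cost by $\sum_uq_u|\mathbb EX_u-u|^2$. It therefore multiplies $F$ by at most $1-1/(6400M_0)$. All increases together multiply $F$ by $O(1)$, and $F\ge F(\mathbb Q_0)/2$ throughout. So the atoms are moved $O(M_0)$ times.

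The bounds on $\mathsf A_d$ follow by taking $\mathbb Q_0$ to be an exact barycenter. ∎

*Remark.* The output of the deterministic scheme of Wang and Xie is a valid starting point. For $d=3$, Algorithm 1 reduces it to $O(n/\alpha)$ atoms at a further relative cost $\alpha$. By Theorem 1, a support satisfying (1) may require $\Omega(n\alpha^{-3/2})$ points in that dimension.

## 4 Lower bounds

### 4.1 Replication and the line

Placing distant copies of an instance side by side lets us use inputs that have few atoms only on average.

**Lemma 6.** *Suppose that an instance in $\mathbb R^d$ has $v_m^*>(1+2\alpha)v^*$. Let $(i_1,\dots,i_L)$ be a random vector whose coordinates each have law $\lambda$ and which always satisfies $\sum_l|\Xi_{i_l}|\le n$. Then $\mathsf A_d(n,\alpha)>Lm/2$.*

*Proof.* For each value of the vector, form the uniform mixture over $l\in[L]$ of $\mathbb P_{i_l}$ translated by $l\Lambda e_1$. Weight this input by the probability of that value. The new instance has at most $n$ atoms per input, and its optimal value is at most $v^*$.

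Suppose that $\mathbb Q$ has at most $Lm/2$ atoms and cost at most $(1+\alpha)v^*$. Assign each atom to its nearest copy. As $\Lambda\to\infty$, each optimal plan sends mass $o(1)$ between different copies, uniformly in $\mathbb Q$. In particular, each copy receives mass $1/L+o(1)$.

Project the atoms assigned to copy $l$ onto a ball of fixed radius containing that copy, and normalize them to a probability measure $\mathbb Q_l$. Projection does not increase costs within the copy, and the marginals can be repaired at cost $o(1)$. After translating back, the cost of $\mathbb Q$ is at least $\frac1L\sum_lF(\mathbb Q_l)-o(1)$. At least half of the $\mathbb Q_l$ have at most $m$ atoms. The cost is thus at least $(v^*+v_m^*)/2-o(1)$, a contradiction for large $\Lambda$. ∎

**Theorem 3.** *For every $d$, $\mathsf A_d(n,\alpha)\ge cn/\alpha$.*

*Proof.* A single input shows that $\mathsf A_d\ge n$, so we may assume that $\alpha$ is small. Orthogonal projection onto a line containing the inputs reduces the claim to $d=1$.

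For even $r$, take the equally weighted inputs $\mathbb P_i=(1-4^{-i})\delta_0+4^{-i}\delta_{2^i}$, $i\in[r]$. Then $v^*\le F(\delta_0)=1$. The excess $F(\mathbb Q)-v^*$ is the squared $L^2$ distance between the quantile function of $\mathbb Q$ and the mean quantile function. For each $j\in[r]$, the latter equals $c_j=(2^{j+1}-2)/r$ on an interval of length at least $\frac34\cdot4^{-j}$.

The intervals of radius $2^{j-1}/r$ about the $c_j$ are disjoint. A measure with $r/2$ atoms misses at least half of them, and each miss costs at least $3/(16r^2)$. Hence $v^*_{r/2}\ge v^*+3/(32r)$. Take the largest even $r<3/(64\alpha)$, and apply Lemma 6 with $L=\lfloor n/2\rfloor$. ∎

### 4.2 A discrepancy bound for rational hyperplanes

From now on $d\ge4$, so $s=d-1$. We construct a measure on a grid such that every much sparser measure has the wrong mass on one side of many hyperplanes. The hyperplanes have rational slopes with small denominators. This keeps them away from the grid points, so that moving mass across them is expensive.

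For a large integer $T$, put

$$
B=T^s,\qquad N=T^{d},\qquad G=NB,\qquad H=2NG .
$$

By Dirichlet's theorem, for each $y\in[0,1]^s$ there are an integer $1\le q\le B$ and $p\in\mathbb Z^s$ with $\|qy-p\|_\infty<1/T$. A given $q$ works for a set of measure at most $2^s/B$. So at least half of the cube has $q>B/2^d$, and hence lies within $\ell_\infty$-distance $2^d/N$ of a point $p/q$.

Take a maximal $1/N$-separated subset, in $\ell_\infty$, of these rational points. This gives a set $Y\subset[0,1]^s$ with $|Y|\ge cN^s$, in which each $y$ has a common denominator $q(y)\le B$.

Let $Z_0=[H]\times[N]^s$ and $r=|Z_0|=HN^s$. For a signed measure $\xi$ on $Z_0$, define

$$
\operatorname{disc}(\xi)=\frac1{|Y|}\sum_{y\in Y}\int_0^{H+sN}\big|\xi\{z:\langle(1,y),z\rangle>b\}\big|\,db .
$$

**Lemma 7.** *There is $c_2>0$ such that, for all large $T$, some $W\in\{1,3\}^{Z_0}$ satisfies $\operatorname{disc}(W'-W)\ge cHN^{s/2}$ for every $W'\in\mathbb R_+^{Z_0}$ with at most $c_2r$ nonzero entries.*

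*Proof.* We use two standard inequalities.

- The large sieve (Huxley, 1968): if the points $\zeta\in[0,1]^s$ are $1/(2N)$-separated in $\ell_\infty$, then $\sum_\zeta\big|\sum_{z\in[N]^s}a_ze^{\mathrm i\langle\zeta,z\rangle}\big|^2\le CN^s\sum_z|a_z|^2$.
- Convex concentration (Talagrand, 1995): if $\varphi$ is convex and $L$-Lipschitz and $\sigma$ is a uniform sign vector, then $\Pr[|\varphi(\sigma)-\mathbb E\varphi(\sigma)|\ge t]\le Ce^{-ct^2/L^2}$.

Fix a smooth probability density $\varrho$ supported in $[1/2,1]$, and let $\chi(t)=\int\cos(\tau t)\varrho(\tau)\,d\tau$. This is a Schwartz function with $\chi\ge\cos(1/2)$ on $[-1/2,1/2]$. Put

$$
L_{y,b}(\xi)=\sum_z\xi_z\,\chi(\langle(1,y),z\rangle-b),\qquad\Psi(\xi)=\frac1{|Y|}\sum_y\int_0^H|L_{y,b}(\xi)|\,db .
$$

The seminorm $\Psi$ has three properties.

*(a) $\Psi(\xi)\le C\operatorname{disc}(\xi)$.* For $t\in[0,H+sN]$, write $\chi(t-b)=\chi(-b)+\int_0^{H+sN}\chi'(b'-b)\,\mathbb I_{\{t>b'\}}\,db'$. This gives $\Psi(\xi)\le\|\chi\|_1|\xi(Z_0)|+\|\chi'\|_1\operatorname{disc}(\xi)$. The range $b\in[0,1)$ shows that $|\xi(Z_0)|\le\operatorname{disc}(\xi)$.

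*(b) $\Psi(\xi)\le C\sqrt H\,|\xi|$.* Write $z=(z_1,z')$. By Cauchy–Schwarz and Plancherel's identity in $b$,

$$
\Psi(\xi)^2\le\frac{CH}{|Y|}\int_{1/2}^1\sum_y\Big|\sum_z\xi_ze^{\mathrm i\tau z_1}e^{\mathrm i\langle\tau y,z'\rangle}\Big|^2d\tau .
$$

Apply the large sieve in $z'$ and then Parseval's identity in $z_1$.

*(c) $\mathbb E\Psi(\sigma)\ge c_0\sqrt{Hr}$ for uniform signs $\sigma$ and some $c_0>0$.* Let $b\in[sN+1,H]$. For each $z'$, some $z_1\in[H]$ satisfies $|z_1+\langle y,z'\rangle-b|\le1/2$. So at least $N^s$ coefficients of $L_{y,b}$ are at least $\cos(1/2)$. Khintchine's inequality gives $\mathbb E|L_{y,b}(\sigma)|\ge cN^{s/2}$. Integrate over $b$ and note that $\sqrt{Hr}=HN^{s/2}$.

Now let $W=2+\sigma$. For fixed $W''$, symmetry and convexity give $\mathbb E\Psi(W''-W)\ge\mathbb E\Psi(\sigma)$. By (b), (c) and concentration, there is $c_1>0$ with

$$
\Pr\big[\Psi(W''-W)\le c_0\sqrt{Hr}/2\big]\le Ce^{-c_1r}.
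$$

At most $(5e/c_2)^{2c_2r}$ nonnegative integer vectors have sum at most $4r$ and at most $c_2r$ nonzero entries. For small $c_2$, a union bound yields one $W$ that avoids the displayed event for all of them.

If $W'$ has sum at most $4r$, round its entries down. By (b), this changes $\Psi(W'-W)$ by at most $C\sqrt{c_2Hr}$, which is at most $c_0\sqrt{Hr}/4$ for small $c_2$. The claim then follows from (a). If $W'$ has sum greater than $4r$, then $\operatorname{disc}(W'-W)\ge r\ge HN^{s/2}$ directly. ∎

### 4.3 Superlinear growth in dimension at least four

**Theorem 4.** *For $d\ge4$ and $n\ge\alpha^{-2}$,*

$$
\mathsf A_d(n,\alpha)\ge c\,n\,\alpha^{-\frac{2d(3d-1)}{3d^2+10d-5}} .
$$

*Proof.* We may again assume that $\alpha$ is small. Let $Z$ be the union of the $G^s$ *columns* $Z_0+(0,2Ng)$, $g\in\{0,\dots,G-1\}^s$. It is a product set $S_1\times\dots\times S_d\subset[H]^d$. Put the weights $W$ of Lemma 7 on each column, and normalize to get a probability measure $\mathbb Q$.

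Each input will be $\mathbb P_i=(\nabla f_i)_\#\mathbb Q$ for a convex piecewise affine *potential* $f_i$ that is differentiable on $Z$. For any convex $\tilde f_i$ with the same gradients on $Z$, the Fenchel–Young inequality gives

$$
|w-x|^2\ge\big(|w|^2-2\tilde f_i(w)\big)+\big(|x|^2-2\tilde f_i^*(x)\big),
$$

with equality when $w\in Z$ and $x=\nabla f_i(w)$. Hence every finitely supported probability measure $\mathbb Q'$ satisfies

$$
F(\mathbb Q')-F(\mathbb Q)\ge\int\Big(|w|^2-2\sum_i\lambda_i\tilde f_i(w)\Big)\,d(\mathbb Q'-\mathbb Q). \tag{4}
$$

*Step 1: the large inputs.* Choose $y\in Y$ uniformly, and let $\theta=(1,\pm y_1,\dots,\pm y_s)$ with independent uniform signs. Choose $b$ uniformly among the midpoints of consecutive points of $S_y=q(y)^{-1}\mathbb Z\cap[-dH,dH]$.

In each coordinate $l\ge2$, call the midpoints of the $G-1$ gaps between columns *walls*. Define

$$
V(w)=\sum_{l=2}^d\sum_{\text{walls }p}(w_l-p)_+,\qquad f_{\theta,b}(w)=(\langle\theta,w\rangle-b)_++V(w)/G .
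$$

The function $f_{\theta,b}$ is a maximum of $2G^s$ affine pieces, indexed by a column and a side of the hyperplane $\langle\theta,w\rangle=b$.

The large inputs have potentials $HG^{s/2}f_{\theta,b}$ and weights $G^{-s}\Pr[\theta,b]$. They contribute $\Phi\,\mathbb Ef_{\theta,b}$ to $\sum_i\lambda_if_i$, where $\Phi=HG^{-s/2}$.

*Step 2: the small inputs.* For finite $S\subset\mathbb R$, let $h_S(t)=\frac12t^2-\frac12\operatorname{dist}(t,S)^2$. This is an affine function of slope $\min S$ plus one ramp $(t-p)_+$ at each midpoint $p$ of consecutive points. The coefficient of a ramp is the length of the corresponding gap. Apply this to $S_y$ and average over $\theta$. The random signs cancel the cross terms, so

$$
\Phi\,\mathbb Ef_{\theta,b}(w)=\tfrac12\sum_la_lw_l^2-e(w)+\tfrac\Phi GV(w)+A(w).
$$

Here $a_l=\Phi\,\mathbb E\theta_l^2/(2dH)\le1/2$, the function $e$ is nonnegative and vanishes on $Z$, and $A$ is affine with slope $O(H)$. Put

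$$
f_0(w)=\sum_l(1-a_l)h_{S_l}(w_l)-\tfrac\Phi GV(w)-A(w).
$$

Each wall ramp in $f_0$ has coefficient at least $(N+1)/2-2NG^{-s/2}\ge0$. So $f_0$ is an affine function of slope $O(H)$ plus coordinate ramps with nonnegative coefficients summing to $O(H)$. Consequently, $f_0/(1-G^{-s})$ is a convex combination of two-piece convex functions that are differentiable on $Z$ and have slopes $O(H)$.

These functions are the potentials of the small inputs, which have two atoms each and total weight $1-G^{-s}$. By construction,

$$
|w|^2-2\sum_i\lambda_if_i(w)\ge\tfrac12\operatorname{dist}(w,Z)^2,\qquad\text{and both sides vanish on }Z. \tag{5}
$$

The bounds on the slopes and weights also give $F(\mathbb Q)\le CH^2$.

*Step 3: the excess cost controls mass errors.* Given $\mathbb Q'$, move each atom $w$ to a nearest point $z(w)\in Z$, and write $\delta(w)=|w-z(w)|$. Call the resulting measure $\hat{\mathbb Q}$, and let $\xi=\hat{\mathbb Q}-\mathbb Q$.

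For fixed $(\theta,b)$, the pieces of $f_{\theta,b}$ partition $Z$ into *blocks*. Let $Z_+$ be the union of the blocks with positive $\xi$-mass. Lower the corresponding affine pieces by $\gamma=1/(8B)$, and call the new maximum $\tilde f_{\theta,b}$. Then $\tilde f_{\theta,b}\le f_{\theta,b}$.

Call $w$ *safe* if $\delta(w)\le N/4$ and $|\langle\theta,z(w)\rangle-b|\ge2\sqrt d\,\delta(w)$. Points of $Z$ are safe, and they satisfy $|\langle\theta,z\rangle-b|\ge1/(2B)$. At a safe point $w$, the piece of $z(w)$ exceeds every other piece by at least $\min\{1/(4B),N/(4G)\}=2\gamma$. Lowering therefore preserves the gradients on $Z$, and

$$
\int(f_{\theta,b}-\tilde f_{\theta,b})\,d(\mathbb Q'-\mathbb Q)\ge\gamma\big(\xi(Z_+)-\mathbb Q'(\text{unsafe})\big). \tag{6}
$$

We claim that $2\Phi\gamma\Pr_{\theta,b}[w\text{ unsafe}]\le CG^{-s/2}\delta(w)^2$ for every $w$. If $\delta(w)>N/4$, this follows from $2\Phi\gamma=N^2G^{-s/2}/2$. Otherwise, the probability is zero unless $\delta(w)>1/(4\sqrt dB)$, and counting the offsets $b$ bounds it by $C\delta(w)/H$. The claim follows in this case too.

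For large $T$, the term $\frac12\delta(w)^2$ from (5) thus absorbs the unsafe term from (6). Since $\xi(Z)=0$, inequality (4) gives

$$
F(\mathbb Q')-F(\mathbb Q)\ge2\Phi\gamma\,\mathbb E\,\xi(Z_+)=\Phi\gamma\,\mathbb E\sum_{\text{blocks }I}|\xi(I)| . \tag{7}
$$

*Step 4: sparse measures have large mass errors.* Suppose that $\mathbb Q'$ has at most $m=\lfloor c_2rG^s/2\rfloor$ atoms. In at least half of the columns, $\hat{\mathbb Q}$ has at most $c_2r$ atoms.

With probability at least $2^{-s}$, given $y$, we have $\theta=(1,y)$. The blocks do not change as $b$ varies between consecutive points of $S_y$. Averaging over the midpoints is therefore the same as averaging over $[-dH,dH]$. For every column, this interval contains the translated range of integration in the definition of $\operatorname{disc}$. The normalizing constant of $\mathbb Q$ is at most $3rG^s$, so Lemma 7 gives

$$
\mathbb E\sum_I|\xi(I)|\ge\frac cH\cdot G^s\cdot\frac{HN^{s/2}}{rG^s}=\frac{c}{HN^{s/2}} .
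$$

By (7), $F(\mathbb Q')-F(\mathbb Q)\ge cH^{-s/2}/B$. Recall that $v^*\le F(\mathbb Q)\le CH^2$ and $H=2T^{3d-1}$. For some $c_3>0$, we conclude that

$$
v_m^*>\big(1+c_3T^{-(3d^2+10d-5)/2}\big)v^*,\qquad m\ge cT^{d(3d-1)} .
$$

*Step 5: replication.* Take the largest $T$ with $c_3T^{-(3d^2+10d-5)/2}\ge2\alpha$. For small $\alpha$,

$$
4G^s=4T^{(2d-1)(d-1)}\le\alpha^{-2}\le n .
$$

Let $L$ be the largest multiple of $G^s$ with $4L\le n$, so that $L\ge n/8$. Choose $L/G^s$ of the $L$ positions uniformly at random. Fill them with random large inputs and fill the others with random small inputs, in proportion to the weights. Each coordinate has law $\lambda$, and the total number of atoms is at most $4L\le n$. Lemma 6 gives $\mathsf A_d(n,\alpha)\ge cnT^{d(3d-1)}$, which is the stated bound. ∎

## 5 Conclusion and future work

A $(1+\alpha)$-approximate type-2 barycenter can always be chosen with $O(n/\alpha)$ atoms exactly when $d\le3$, and that order is optimal. For candidate supports the corresponding threshold is $d\le2$.

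Three questions remain open. The first is the exact exponent for $d\ge4$; in dimension four it lies between $88/83$ and $6/5$. The second is whether superlinear growth occurs for fixed $n$, since Theorem 4 lets $n$ grow with $1/\alpha$. The third is whether the large constants produced by Lemma 4 can be made small enough for Algorithm 1 to carry useful guarantees at practical sizes.
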